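# Towards Optimal Doubly Stochastic Optimization: A Pattern-Aware Lower Bound for High-Dimensional Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study strongly convex finite sums whose components are convex and smooth in each block of variables. One query returns the gradient of one component with respect to one block. For every sparsity pattern with $m$ entries, we prove a lower bound for all randomized algorithms in terms of the core numbers of the pattern. The bound requires blocks of high dimension. On ill-conditioned problems, a single-stage algorithm matches it within $O(\log^2 m)$ whenever all components lie in a core of order comparable to the degeneracy. This covers all regular patterns. On regular expanders the bounds match within a constant.

**Keywords:** Oracle Complexity; Finite Sum; Block Coordinate Descent; Graph Degeneracy

## 1. INTRODUCTION

Doubly stochastic methods sample both training instances and coordinates. Zhang *et al.* used one to train AppAware, a query auto-completion model with about 20 million parameters [19]. They proved linear convergence and measured cost in data passes. Their objective is very sparse: an instance involves only the parameters of its own candidate queries and apps. How few passes can such a method need?

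Suppose that each component is $\ell$-smooth in each block, and that a regularizer makes the sum $\mu$-strongly convex, with $\ell\ge\mu$. With one component and many blocks, accelerated coordinate descent gains a constant factor in accuracy every $O(\sqrt{\ell/\mu})$ passes [2]. With one block and many components, accelerated variance reduction does the same [1]. One might hope to keep this rate with many of both. We show that this is impossible, in a guarantee independent of the block dimensions, on *every* pattern whose average degree exceeds a polylogarithm of its size.

**The Challenge.** The sparsity pattern is given to us, and it may have no dense submatrix and no block shared by many components. A hard instance must then be spread over the whole pattern. An algorithm may respond by concentrating its queries on one region at a time.

**The Approach.** We attach a hidden direction to every walk in the pattern. The direction is revealed only when the walk occurs as a subsequence of the queries. A time-reversal argument then shows that no short query sequence contains most long walks.

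Our contributions are as follows.

- For every pattern, we prove a lower bound for all randomized algorithms, with high-dimensional blocks (§3.5). If only blockwise smoothness is assumed, an entry of core number $k_e$ contributes $\Omega(\sqrt{k_e\ell/\mu}\,\ln(1/\varepsilon)/\log^2 m)$ to the cost of accuracy $\varepsilon$.
- We give a single-stage algorithm for arbitrary block dimensions and separable regularizers, including the $\ell_1$ norm (§3.6).
- For $\ell\ge\mu$, we show that the bounds agree within $O(\log^2 m)$ on balanced patterns, which are defined next (§4).

## 2. SPARSITY PATTERN AND CORE

**Terminology.** A *pattern* is a bipartite graph $G$ on $n$ components and $d$ blocks. Its $m$ edges are called *entries*, and $D_v$ is the degree of vertex $v$. All patterns and subgraphs are nonempty and have no isolated vertices.

*Core* [16]: The $t$-core is the largest subgraph of minimum degree at least $t$, if there is one. The *core number* $k_e$ is the largest $t$ whose core contains entry $e$. The *degeneracy* is $k=\max_e k_e$.

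*Balanced pattern*: For $0<\alpha\le1$, a pattern is $\alpha$-balanced if every component lies in the $\lceil\alpha k\rceil$-core. Block degrees are unrestricted.

**Example 1 (Regular Patterns).** Let all components have degree $D$ and all blocks have degree $D'$. Then $k_e=k=\min(D,D')$ for every entry, so the pattern is 1-balanced.

**Example 2 (Independent Features).** Let each component touch block $j$ independently with an arbitrary probability $p_j$, and discard untouched blocks. Let $t$ be the largest number with $\sum_{j:np_j\ge t}p_j\ge t$, and suppose that $t\ge24\ln(n+d)$. By Chernoff bounds, the following hold with probability at least $1-2(n+d)^{-2}$.

- Blocks with $np_j\ge t$ have degree at least $t/2$, and every component touches at least $t/2$ of them.
- Blocks with $np_j<2t$ have degree at most $4t$, and every component touches at most $4t$ other blocks.

The first fact puts every component in the $\lceil t/2\rceil$-core. The second gives $k\le4t$. So the pattern is $1/8$-balanced.

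## 3. PATTERN-AWARE BOUNDS

### 3.1 Design Overview

The hard instance averages Nesterov's chain function [14] over a random walk in the pattern. If all degrees are at least $\kappa$, each link of the chain is shared among at least $\kappa$ components and $\kappa$ blocks. The chain can then have stiffness of order $\kappa\ell$, although each entry is only $\ell$-smooth. An algorithm must follow a typical walk for about $\sqrt{\kappa\ell/\mu}\,\ln(1/\varepsilon)$ steps. We show that, on average, a pass advances the walk by only $O(\log^2m)$ steps.

### 3.2 Problem Formulation

Fix $G$, $\mu>0$, and $0<\ell\le L<\infty$. An instance has blocks $w_j$ of any finite dimensions and objective

$$P(w)=\sum_c f_c(w)+\sum_j\psi_j(w_j),\qquad \psi_j(u)=\frac\mu2\|u\|^2+r_j(u).$$

Each $r_j$ is finite, convex, and known. Each $f_c$ is convex, differentiable, and depends only on the blocks adjacent to $c$. Write

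$$B_c(x,y)=f_c(x)-f_c(y)-\langle\nabla f_c(y),x-y\rangle .$$

We require $B_c(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$, and $B_c(x,y)\le\frac\ell2\|x-y\|^2$ when $x$ and $y$ differ in one block. The first condition is redundant when $L\ge\ell\max_cD_c$. Multiplying the objective of [19] by $n$ gives this form with $\mu=n\lambda_2$.

A *query* names an entry $(c,j)$ and a point $w$. It returns $f_c(w)$ and $\nabla_jf_c(w)$. A *pass* is $m$ queries. An output $\hat w$ is *$\varepsilon$-accurate* if

$$\frac\mu2\|\hat w-w^*\|^2\le\varepsilon\,[P(0)-P(w^*)],$$

where $w^*$ is the minimizer. Reducing either the squared distance or the objective gap by a factor $\varepsilon$ implies this condition.

Let $Q(G,\varepsilon)$ be the least $T$ such that some randomized algorithm, using at most $T$ queries, is $\varepsilon$-accurate with probability at least $2/3$ on every instance. Our bounds use

$$\Lambda^-=\sum_e\sqrt{\frac{\min(k_e\ell,L)}\mu},\qquad \Lambda^+=\sum_jD_j\sqrt{\frac{\min(D_j\ell,k\ell,L)}\mu}.$$

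All implicit constants are absolute.

### 3.3 Walks and Query Sequences

Let $H$ be a subgraph with $m_H$ entries and degrees $\deg(\cdot)$. Its *random walk* $c_1,j_1,c_2,j_2,\ldots$ starts at component $c$ with probability $\pi(c)=\deg(c)/m_H$, and always moves to a uniform neighbor in $H$. For a sequence $\sigma$ of entries of $H$, let $X(\sigma)$ be the largest $s$ such that $(c_1,j_1),\ldots,(c_s,j_s)$ is a subsequence of $\sigma$.

Call $H$ *$\Gamma$-slow* if for every $\sigma$ there is an integer $h\le\Gamma(1+|\sigma|/m_H)$ with $\mathbb P(X(\sigma)\ge h)\le1/2$.

The entries $(c_s,j_s)$ form a Markov chain with uniform stationary distribution. Let $K$ be its transition matrix, and let $\Pi$ have all elements equal to $1/m_H$. The *gap* of $H$ is $\gamma=1-\|K-\Pi\|$, in spectral norm. Complete bipartite graphs have gap 1.

**LEMMA 3.1.** *(a) Every $H$ is $128\log_2^2(4m_H)$-slow. (b) If $H$ has gap $\gamma>0$, then it is $O(\gamma^{-3})$-slow.*

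See Appendix A.1. The next lemma, proved in Appendix A.2, selects the subgraphs that we use.

**LEMMA 3.2.** *Every pattern has edge-disjoint subgraphs $H_i$, with $m_i$ entries and minimum degree at least $\kappa_i\in[1,L/\ell]$, such that $\sum_im_i\sqrt{\kappa_i\ell/\mu}\ge\Lambda^-/96$.*

### 3.4 Hard Objectives

Take any edge-disjoint subgraphs $H_i$ with $m_i$ entries and minimum degree at least $\kappa_i\in[1,L/\ell]$. Fix a depth $N\ge1$, a dimension $M$, and $0<\varepsilon\le1$. Set $r_j=0$ and

$$\lambda_i=\frac{\kappa_i\ell}8,\qquad \omega_i=\frac{m_i\sqrt{\lambda_i}}{\sum_{i'}m_{i'}\sqrt{\lambda_{i'}}},\qquad \delta=\min\Big(\frac\ell{4L},\frac{\varepsilon\mu}{24Lm}\Big).$$

**Nodes.** A node of depth $s\in\{1,\ldots,N\}$ is a walk $v=(c_1,j_1,\ldots,c_s,j_s)$ in some $H_i$. Let $p(v)$ be its probability. The node has its own *slot* $w_v\in\mathbb R^M$ inside block $j_s$, and a hidden unit vector $u_v\in\mathbb R^M$. A block with no slots gets one dummy coordinate. Put $x_v=\langle u_v,w_v\rangle/\sqrt{p(v)}$.

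**Links.** Let $v$ be a node of $H_i$ of depth less than $N$ that ends at block $j$. For each neighbor $c$ of $j$ in $H_i$, define the linear form

$$\begin{aligned}a(w)&=\sqrt{\frac{\lambda_ip(v)}{\deg(j)}}\Big(x_v-\frac1{\deg(c)}\sum_{j'}x_{vcj'}\Big)\\&=\sqrt{\frac{\lambda_i}{\deg(j)}}\langle u_v,w_v\rangle-\sqrt{\frac{\lambda_i}{\deg(c)}}\sum_{j'}\langle u_{vcj'},w_{vcj'}\rangle ,\end{aligned}\tag{3.1}$$

where $j'$ ranges over the neighbors of $c$ in $H_i$. We call $v$ the *parent* of this link. Let $S$ be the set of slots in (3.1), and add to $f_c$ the function

$$g(w)=\frac12\big(a(w)-\delta\|a\|\|w_S\|\big)_+^2+\frac\delta2\|a\|^2\|w_S\|^2 .\tag{3.2}$$

**Linear terms.** Define $\beta_i>0$ by $2\cosh\beta_i=2+\mu/\lambda_i$. For $1\le s\le N+1$, let $\xi_{i,s}>0$ be proportional to $\cosh(\beta_i(N+\frac12-s))$, scaled so that $\sum_{s\le N}\xi_{i,s}^2=\omega_i$. This sequence is nonincreasing, and

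$$\xi_{i,s+1}\ge e^{-\beta_i}\xi_{i,s},\qquad\beta_i\le\sqrt{\mu/\lambda_i}.\tag{3.3}$$

For each node $v=(c,j)$ of depth 1 in $H_i$, add $-b_ip(v)x_v$ to $f_c$, where $b_i=\lambda_i(\xi_{i,1}-\xi_{i,2})+\mu\xi_{i,1}$. The components have no other terms.

Define $w^\circ$ by $w^\circ_v=\sqrt{p(v)}\,\xi_{i,s}u_v$ for nodes of depth $s$ in $H_i$, and by zero on dummy coordinates. Then $\|w^\circ\|=1$.

**LEMMA 3.3.** *These functions form an instance as in §3.2. Every $\varepsilon$-accurate output satisfies $\|\hat w-w^\circ\|^2\le9\varepsilon$.*

A node is *discovered* once its entries $(c_1,j_1),\ldots,(c_s,j_s)$ form a subsequence of the queried entries.

**LEMMA 3.4.** *Let the $u_v$ be independent and uniform. Suppose that an algorithm makes at most $T$ queries, each evaluating one entry at up to $\tau$ points. Let $M$ be at least $10(\tau T+1)/\delta^2$ times the number of nodes. With probability at least $0.9$, every node undiscovered at the end satisfies $\|\hat w_v-w_v^\circ\|^2\ge\frac12\|w^\circ_v\|^2$.*

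These two lemmas are proved in Appendices A.3 and A.4.

### 3.5 Lower Bound

**THEOREM 3.5.** *Let $G$ be any pattern and $0<\varepsilon\le10^{-4}$. With unrestricted block dimensions,*

$$Q(G,\varepsilon)=\Omega\Big(m+\frac{\Lambda^-}{\log^2(4m)}\ln\frac1\varepsilon\Big).$$

*If $G$ has a subgraph $H$ of minimum degree $\kappa$ and gap $\gamma>0$, then also*

$$Q(G,\varepsilon)=\Omega\Big(\gamma^3m_H\sqrt{\frac{\min(\kappa\ell,L)}\mu}\,\ln\frac1\varepsilon\Big).$$

*Both bounds remain true if a query may evaluate its entry at $\tau$ points, for any $\tau$ independent of the block dimensions.*

Appendix A.5 contains the proof. By the last statement, the theorem limits the number of visits to the data, even when many evaluations are made per visit.

### 3.6 Algorithm

Assign each entry to one of its endpoints, its *owner*. Let $o_c$ be the number of entries owned by component $c$. Put

$$L_c=\min(o_c\ell,L),\quad t_c=1+\sqrt{\frac{L_c}\mu},\quad t_j=2+\sqrt{\frac{2D_j\ell}\mu},\quad\theta=\frac1{\sum_jt_j},\quad\rho_c=\theta t_c .$$

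Since $o_c\le d$, we have $\theta+\rho_c\le1$. Let $q_{cj}=1$ if $j$ owns $(c,j)$, and $q_{cj}=\min(1,2t_c/t_j)$ otherwise.

The algorithm keeps a vector $z$, and vectors $x^c,\phi^c$ for each component. All start at 0. It stores $\nabla_jf_c(\phi^c)$ for the entries owned by $c$. One iteration is as follows, and the output is the last $z$.

**I** Set $y^c=\theta z+\rho_c\phi^c+(1-\theta-\rho_c)x^c$ for all $c$.

**II** Draw block $j$ with probability $\theta t_j$. For its neighbors $c$, draw independent $\chi_c\sim\mathrm{Bernoulli}(q_{cj})$ and form

$$g_j=\sum_c\Big[\nabla_jf_c(\phi^c)+\frac{\chi_c}{q_{cj}}\big(\nabla_jf_c(y^c)-\nabla_jf_c(\phi^c)\big)\Big].$$

The terms at $\phi^c$ cancel when $q_{cj}=1$.

**III** Set $z_j^+=\operatorname{argmin}_u\ \langle g_j,u\rangle+\psi_j(u)+\frac{\mu t_j}2\|u-z_j\|^2$, and keep the other blocks of $z$.

**IV** For each $c$, with probability $\rho_c$, replace $\phi^c$ by $x^c$ and refresh its stored gradients.

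**V** Set $x^{c+}=y^c+(z^+-z)/t_j$ for all $c$.

**THEOREM 3.6.** *For every pattern and $0<\varepsilon\le1/2$, a suitable choice of owners gives*

$$Q(G,\varepsilon)=O\big((m+\Lambda^+)\ln(1/\varepsilon)\big).$$

This is proved in Appendix A.6. It counts queries, not arithmetic operations.

## 4. EVALUATION OF THE BOUNDS

**COROLLARY 4.1.** *Let $\ell\ge\mu$ and $\varepsilon\le10^{-4}$, with unrestricted block dimensions. Put $\nu=\sqrt{\min(k\ell,L)/\mu}\,\ln(1/\varepsilon)$.*

*(a) If $G$ is $\alpha$-balanced, then $Q(G,\varepsilon)$ equals $\Lambda^+\ln(1/\varepsilon)$ within a factor $O(\alpha^{-1/2}\log^2(4m))$.*

*(b) If $G$ is regular with gap $\Omega(1)$, then the optimal number of passes is $\Theta(\nu)$.*

*(c) For every $G$, the maximum of $Q(H,\varepsilon)/m_H$ over subgraphs $H$ equals $\nu$ within a factor $O(\log^2(4m))$.*

*(d) Every $G$ requires $\Omega\big(\sqrt{\min(m\ell/(n+d),L)/\mu}\,\ln(1/\varepsilon)/\log^2(4m)\big)$ passes.*

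See Appendix A.7. Table 1 compares the bounds on regular patterns. On each such pattern, the better of the two singly stochastic methods is already optimal within $O(\log^2m)$.

**Table 1: Queries per unit of $\ln(1/\varepsilon)$ on the patterns of Example 1, up to constants, for $\ell\ge\mu$ and $L=D\ell$.**

| Result | Queries |
|---|---|
| Zhang *et al.* [19], mini-batch size 1 | $nd\,D\ell/\mu$ |
| Accelerated doubly stochastic gradient [17] | $nd\sqrt{D\ell/\mu}$ |
| Accelerated variance reduction [1] | $m\sqrt{D\ell/\mu}$ |
| Accelerated coordinate descent [2] | $m\sqrt{D'\ell/\mu}$ |
| Theorem 3.6 | $m\sqrt{\min(D,D')\ell/\mu}$ |
| Theorem 3.5 (lower bound) | $m\sqrt{\min(D,D')\ell/\mu}\,/\log^2(4m)$ |

We use mini-batch size 1 for [19] because its prescribed step size can exceed $2d/L$ for large mini-batches. The mean iterate can then diverge on identical quadratic components.

## 5. RELATED WORK

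Doubly stochastic methods with linear rates appear in [20, 19, 10], and Shen *et al.* accelerated them [17]. Csiba and Richtárik compared upper bounds for row and column sampling on sparse data [5]. Sparsity has also been exploited for nonsmooth sums [6] and for two-sparse sums [22].

The closest lower bound is that of Woodworth and Srebro [18]. It covers randomized algorithms with whole component gradients, which corresponds to one block and hence to $k=1$. Lower bounds for restricted classes of finite-sum or coordinate methods appear in [12, 3, 9, 13]. We know of no published lower bound that applies to every prescribed pattern and grows with its core numbers.

Several ingredients are borrowed. The chain is Nesterov's [14], and hiding random directions behind flattened links follows [18]. Lemma 3.1 is related to controlled diffusion [15, 8], where a controller releases mass from a vertex to all its neighbors. Here it releases mass along a single edge. Joining two reversible walks and decomposing time dyadically are standard devices.

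The algorithm combines accelerated coordinate steps [7, 2], negative momentum [1], random snapshots [11], and per-component evaluation points [12, 21]. Its choice of owners uses an inequality of Chiba and Nishizeki [4].

## 6. CONCLUSION AND DISCUSSION

Core numbers limit doubly stochastic optimization on every sparsity pattern. On balanced patterns with $\ell\ge\mu$, they determine the query complexity within $O(\log^2m)$.

Three limits remain. We do not know whether the logarithmic factor is necessary. We do not determine the complexity of unbalanced patterns, where $\Lambda^-$ and $\Lambda^+$ can be far apart. Finally, our block dimensions are exponential in the query budget. The lower bound therefore restricts guarantees that are independent of these dimensions, and it does not cover scalar coordinates or the particular softmax loss of [19].

## APPENDIX

## A. THEORETICAL ANALYSIS

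### A.1 Proof of Lemma 3.1

PROOF. Write $m=m_H$ and $T=|\sigma|$.

**(a)** Set $A_1=0$. Let $A_{s+1}$ be the least $t>A_s$ with $\sigma_t=(c_s,j_s)$, or $\infty$ if there is none. Greedy matching shows that $X\ge s$ exactly when $A_{s+1}<\infty$. Call $s$ a *visit* if $A_s<\infty$.

*Cells.* Let $b=\lceil\log_2m\rceil$. A *window* of scale $i\in\{0,\ldots,b\}$ is a set $\{a2^i,\ldots,(a+1)2^i-1\}$, where $a\ge0$ is an integer and $a2^i\le T$. A window $W$ is *quiet* for $c$ if $\sigma_t$ is incident to $c$ for at most $\deg(c)/2$ indices $t\in W$ with $\min W<t\le T$. A *cell* of $c$ is a maximal quiet window. Singletons are quiet, so each time in $\{0,\ldots,T\}$ lies in exactly one cell of $c$.

Let $T_c$ count the terms of $\sigma$ incident to $c$. A cell of scale $i<b$ is half of a window that is not quiet. So $c$ has at most $4T_c/\deg(c)$ cells of that scale. It has at most $1+T/m$ cells of scale $b$. Hence, for each scale,

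$$\sum_{(c,W)}\pi(c)\le1+4T/m,\tag{A.1}$$

where the sum runs over components and their cells of that scale.

*Fresh visits are frequent.* For a visit $s$, let $W_s$ be the cell of $c_s$ containing $A_s$. Call $s$ *fresh* if $W_s\ne W_{s'}$ for all $s'<s$. These notions depend only on the walk up to $c_s$.

Given that walk, $j_s$ is a uniform neighbor of $c_s$. Since $W_s$ is quiet, $A_{s+1}\in W_s$ has conditional probability at most $1/2$. Map each visit that is not fresh to the last earlier visit $s'$ with the same window. This map is injective, and each image satisfies $A_{s'+1}\in W_{s'}$. Among the indices up to $h$, the expected number of visits that are not fresh is thus at most half the expected number of visits. Therefore

$$\mathbb E\,\#\{\text{fresh visits }s\le h\}\ge\frac h2\,\mathbb P(X\ge h).\tag{A.2}$$

*Fresh visits are spread out.* Fix a scale. For a cell $W$ of $c$ of that scale, put

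$$q(c,W)=\sum_{s\le h}\mathbb P(s\text{ is a fresh visit},\ c_s=c,\ W_s=W).$$

Take two finite walks $\zeta_1,\zeta_2$ ending at the same component $c$. Let $\zeta$ be $\zeta_1$ followed by the reversal of $\zeta_2$. The random walk is stationary and reversible, so

$$\mathbb P(\zeta)=\mathbb P(\zeta_1)\mathbb P(\zeta_2)/\pi(c).$$

Call a component position of $\zeta$ a *meeting* if it is a fresh visit with the same window, of the fixed scale, whether $\zeta$ is read forward or backward. Expanding the square gives

$$\sum_{(c,W)}\frac{q(c,W)^2}{\pi(c)}\le\sum_\zeta\mathbb P(\zeta)\cdot\#\{\text{meetings of }\zeta\},$$

where $\zeta$ runs over component-to-component walks with at most $2h-1$ component positions.

A walk has at most one meeting. Indeed, suppose that positions $r<r'$ are meetings with windows $W,W'$. In the forward reading, arrival times increase and $r'$ is fresh, so $W$ lies strictly before $W'$. The backward reading shows in the same way that $W'$ lies strictly before $W$, a contradiction.

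The walks of each length have total probability 1, so the last sum is at most $2h$. By (A.1) and Cauchy–Schwarz,

$$\sum_{(c,W)}q(c,W)\le\sqrt{2h(1+4T/m)}.$$

Summing over the scales and using (A.2), we obtain

$$\mathbb P(X\ge h)\le(b+1)\sqrt{8(1+4T/m)/h}.$$

Take $h=\lceil32(b+1)^2(1+4T/m)\rceil$. Then the probability is at most $1/2$, and $h\le128\log_2^2(4m)(1+T/m)$.

**(b)** If $\gamma m<2$, take $h=T+1$. Otherwise cut $\sigma$ into $R\le1+4T/(\gamma m)$ rounds of at most $\gamma m/2$ terms. Let $J_r$ be the diagonal projection onto the entries used in round $r$. Then

$$\|J_rKJ_{r'}\|\le\|K-\Pi\|+\|J_r\Pi J_{r'}\|\le1-\gamma/2 .$$

Fix $r_1\le\cdots\le r_h$. The probability that $(c_s,j_s)$ occurs in round $r_s$ for all $s\le h$ is

$$m^{-1}\mathbf 1^\top J_{r_1}KJ_{r_2}\cdots KJ_{r_h}\mathbf 1\le e^{-\gamma(h-1)/2}.$$

The number of such assignments is at most

$$\binom{h+R}R\le\frac{(1+\gamma/4)^{h+R}}{(\gamma/4)^R}\le e^{\gamma h/4}(5/\gamma)^R.$$

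So $\mathbb P(X\ge h)\le2e^{-\gamma h/4}(5/\gamma)^R$. This is at most $1/2$ for $h=\lceil(4/\gamma)(R+1)\ln(5/\gamma)\rceil$, which is $O(\gamma^{-3}(1+T/m))$. □

### A.2 Proof of Lemma 3.2

PROOF. For $i\ge0$, let $E_i$ be the set of entries with $\min(k_e,L/\ell)\ge16^i$. If it is nonempty, it is the edge set of the $16^i$-core. With $s_i=4^i|E_i|$,

$$\sum_e\sqrt{\min(k_e,L/\ell)}\le4\sum_is_i.$$

Call $i$ *good* if $E_i\ne\emptyset$ and $|E_{i+1}|\le|E_i|/2$. Every other index has $s_i\le s_{i+1}/2$, so the good indices carry at least half of $\sum_is_i$.

For good $i$, start from $E_i\setminus E_{i+1}$ and repeatedly delete vertices of degree less than $16^i/8$. There are at most $2|E_i|/16^i$ vertices, so at most $|E_i|/4$ entries are lost. The remaining graph $H_i$ has $m_i\ge|E_i|/4$ entries and minimum degree at least $\kappa_i=\max(1,16^i/8)$, where $\kappa_i\le L/\ell$. These graphs are edge-disjoint, and $m_i\sqrt{\kappa_i}\ge s_i/12$. Summing proves the lemma. □

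### A.3 Proof of Lemma 3.3

PROOF. *Convexity and smoothness.* Each $f_c$ depends only on adjacent blocks. The function $g$ in (3.2) is continuously differentiable, including at $w_S=0$, where its gradient is $O(\|w_S\|)$.

Let $\varphi(w)=a(w)-\delta\|a\|\|w_S\|$. Where $\varphi>0$, put $e=w_S/\|w_S\|$. There the second derivative of $g$ in direction $h$ is

$$\big(a(h)-\delta\|a\|\langle e,h_S\rangle\big)^2-\frac{\delta\|a\|\varphi(w)}{\|w_S\|}\big(\|h_S\|^2-\langle e,h_S\rangle^2\big)+\delta\|a\|^2\|h_S\|^2 .$$

Since $\varphi(w)\le\|a\|\|w_S\|$, this lies between $0$ and $a(h)^2+4\delta\|a\|^2\|h_S\|^2$. Where $\varphi\le0$, only the last term of (3.2) remains, and it obeys the same bounds. As $\varphi$ is concave, the set $\{\varphi>0\}$ meets each line in an interval. So the bounds hold on every line except at two points at most, and $g$ is convex.

By (3.1), $\|a\|^2\le2\lambda_i\le L/4$. Any one block contains at most the parent and one other slot of $S$. So the restriction of $a$ to a block has squared norm at most $2\lambda_i/\kappa_i=\ell/4$.

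Each slot occurs in at most two links of a given component. The second derivative of $f_c$ is therefore at most $(L/2+2\delta L)\|h\|^2\le L\|h\|^2$. For $h$ in one block it is at most $(\ell/2+2\delta L)\|h\|^2\le\ell\|h\|^2$.

*The minimizer.* Let $P_0$ be the objective with $\delta=0$. At $w^\circ$ we have $x_v=\xi_{i,s}$, so all forms (3.1) are nonnegative. For a node of depth $s>1$, the derivative of $P_0$ in $x_v$ at $w^\circ$ is

$$p(v)\big[\lambda_i(2\xi_{i,s}-\xi_{i,s-1}-\xi_{i,s+1})+\mu\xi_{i,s}\big]=0 .$$

For $s=N$ this uses $\xi_{i,N+1}=\xi_{i,N}$. At depth 1 the derivative vanishes by the choice of $b_i$. Derivatives orthogonal to the hidden vectors also vanish. Thus $w^\circ$ minimizes $P_0$.

On the ray through $w^\circ$, $P_0$ is a quadratic minimized at $w^\circ$. Hence $-P_0(w^\circ)$ equals its quadratic part there. By (3.3), $\xi_{i,s}-\xi_{i,s+1}\le\beta_i\xi_{i,s}$, and so

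$$-P_0(w^\circ)=\sum_i\frac{\lambda_i}2\sum_{s<N}(\xi_{i,s}-\xi_{i,s+1})^2+\frac\mu2\le\mu .$$

*The perturbation.* Each link satisfies $|g(w)-\frac12a(w)_+^2|\le\delta\|a\|^2\|w_S\|^2$, and each slot lies in at most $m+1$ links. So $|P(w)-P_0(w)|\le\eta\mu\|w\|^2$ with $\eta=\varepsilon/24$. Writing $r=\|w^*-w^\circ\|$, we get

$$P_0(w^\circ)+\frac\mu2r^2-\eta\mu(2r^2+2)\le P(w^*)\le P_0(w^\circ)+\eta\mu .$$

It follows that $r^2\le12\eta=\varepsilon/2$ and $P(0)-P(w^*)\le2\mu$. An $\varepsilon$-accurate output has $\|\hat w-w^*\|^2\le4\varepsilon$. Therefore $\|\hat w-w^\circ\|^2\le8\varepsilon+2r^2\le9\varepsilon$. □

### A.4 Proof of Lemma 3.4

PROOF. Fix the coins of the algorithm. In an *auxiliary run*, answer each query after deleting the first term of (3.2) from every link whose parent was undiscovered before that query.

An auxiliary answer for entry $(c,j)$ is determined by the query points, the numbers $\langle u_v,w_v\rangle$ for all nodes, and the vectors $u_v$ of nodes discovered once the query is made. Indeed, a hidden vector can appear in the gradient only if it belongs to a discovered parent $v$, to its child $vcj$, or to the node $(c,j)$.

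Call a query point or the output *bad* if $|\langle u_v,w_v\rangle|>\delta\|w_v\|$ for some node $v$ that is undiscovered when the point is chosen. If the parent of a link is undiscovered, so are all its nodes. At a point that is not bad, Cauchy–Schwarz then gives $a(w)\le\delta\|a\|\|w_S\|$, so the deleted term and its gradient vanish. Thus an auxiliary run with no bad point coincides with the true run.

Fix $v$ and all other hidden vectors. Until $v$ is discovered, the auxiliary run depends on $u_v$ only through inner products with the $v$-slots of the chosen points. Orthonormalize these slots as they are chosen, and pad the list to length $\tau T+1$. Each resulting vector is determined by the earlier inner products. By rotational invariance, the inner products with $u_v$ are distributed as the first $\tau T+1$ coordinates of a uniform unit vector. Their sum of squares has mean $(\tau T+1)/M$.

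A point that is bad because of $v$ makes this sum exceed $\delta^2$. By Markov's inequality and a union bound, no point is bad with probability at least $0.9$. In that event, each undiscovered node satisfies

$$\|\hat w_v-w_v^\circ\|^2\ge(1-\delta^2)\|w_v^\circ\|^2\ge\tfrac12\|w_v^\circ\|^2.\qquad\square$$

### A.5 Proof of Theorem 3.5

PROOF. Consider an algorithm that uses at most $T$ queries and succeeds with probability at least $2/3$ on every instance. On the random instance of §3.4 with $M$ large, some run is both $\varepsilon$-accurate and satisfies the conclusion of Lemma 3.4. By Lemma 3.3, that run has

$$\sum_{v\text{ undiscovered}}\|w_v^\circ\|^2\le18\varepsilon.\tag{A.3}$$

First use the single subgraph $G$, with $\kappa_1=1$ and $N=1$. There are $m$ nodes, each with $\|w_v^\circ\|^2=1/m$, and a query discovers at most one. So (A.3) gives $T\ge m/2$.

Next use edge-disjoint $\Gamma$-slow subgraphs $H_i$, with $N\ge2\Gamma(1+T)$. Put $\Lambda=\sum_im_i\sqrt{\kappa_i\ell/\mu}$. Let the run make $T_i$ queries in $H_i$. By slowness, there is an integer $h_i\le\Gamma(1+T_i/m_i)\le N/2$ such that, at each depth above $h_i$, the undiscovered nodes of $H_i$ have total probability at least $1/2$. By (3.3) and monotonicity,

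$$\sum_{h_i<s\le N}\xi_{i,s}^2\ge e^{-2\beta_ih_i}\sum_{s\le N-h_i}\xi_{i,s}^2\ge\frac{\omega_i}2e^{-2\beta_ih_i}.$$

Also $\omega_i\beta_i\le\sqrt8\,m_i/\Lambda$. Thus (A.3) and Jensen's inequality give

$$72\varepsilon\ge\sum_i\omega_ie^{-2\beta_ih_i}\ge\exp\Big(-2\sum_i\omega_i\beta_ih_i\Big)\ge\exp\Big(-\frac{6\Gamma(m+T)}\Lambda\Big).$$

Since $m\le2T$ and $72\varepsilon\le\sqrt\varepsilon$, we conclude that

$$T\ge\frac\Lambda{36\Gamma}\ln\frac1\varepsilon.$$

Lemmas 3.2 and 3.1(a) now give the first bound. For the second, use $H$ alone with $\kappa_1=\min(\kappa,L/\ell)$, and apply Lemma 3.1(b). The value of $\tau$ affects only $M$. □

### A.6 Proof of Theorem 3.6

PROOF. Subtract from each $f_c$ its linearization at $w^*$, add the linear parts to the $\psi_j$, and adjust constants. The iterates do not change. We may therefore assume that all $f_c$ and $\psi_j$ are nonnegative and vanish at $w^*$.

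*Variance.* Suppose that $h$ is supported on the $o_c\ge1$ blocks whose entries $c$ owns. Write $h$ as the average of the vectors $o_ch_j$. Convexity and the smoothness assumptions give $B_c(x+h,x)\le L_c\|h\|^2/2$. Taking a gradient step in these blocks on the nonnegative function $B_c(\cdot,y)$ yields

$$\sum_{j:\ c\text{ owns }(c,j)}\|\nabla_jf_c(x)-\nabla_jf_c(y)\|^2\le2L_cB_c(x,y).$$

Given $j$, the estimator $g_j$ has mean $\bar g_j=\sum_c\nabla_jf_c(y^c)$. Only entries with $q_{cj}=2t_c/t_j<1$ contribute variance. Since $L_c\le\mu t_c^2$,

$$\theta\sum_j\frac{\mathbb E\|g_j-\bar g_j\|^2}{\mu t_j}\le\sum_c\frac{\theta L_c}{\mu t_c}B_c(\phi^c,y^c)\le\sum_c\rho_cB_c(\phi^c,y^c).\tag{A.4}$$

*One iteration.* Let $\Delta=z_j^+-z_j$. Blockwise smoothness, the bound $D_j\ell\le\mu t_j^2/2$, and Young's inequality give

$$\sum_cf_c(x^{c+})\le\sum_cf_c(y^c)+\frac1{t_j}\Big[\langle g_j,\Delta\rangle+\frac{\mu t_j}2\|\Delta\|^2+\frac{\|g_j-\bar g_j\|^2}{\mu t_j}\Big].$$

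Define

$$Z_j(u)=\psi_j(u)+\frac{\mu(t_j+1)}2\|u-w_j^*\|^2,\qquad Z=\sum_j\frac{Z_j(z_j)}{t_j}.$$

The objective in step III is $\mu(t_j+1)$-strongly convex. Comparing its minimizer with $w_j^*$ gives

$$\langle g_j,\Delta\rangle+\frac{\mu t_j}2\|\Delta\|^2+Z_j(z_j^+)\le\langle g_j,w_j^*-z_j\rangle+\frac{\mu t_j}2\|z_j-w_j^*\|^2.$$

The last term is at most $(1-\frac1{2t_j})Z_j(z_j)$. Combine these inequalities, take expectations, and use (A.4):

$$\mathbb E\Big[\sum_cf_c(x^{c+})+Z^+\Big]\le\Big(1-\frac\theta2\Big)Z+\sum_c\Big[f_c(y^c)+\theta\langle\nabla f_c(y^c),w^*-z\rangle+\rho_cB_c(\phi^c,y^c)\Big].$$

By step I,

$$\theta(w^*-z)=\theta(w^*-y^c)+\rho_c(\phi^c-y^c)+(1-\theta-\rho_c)(x^c-y^c).$$

Convexity therefore bounds the bracket for component $c$ by $\rho_cf_c(\phi^c)+(1-\theta-\rho_c)f_c(x^c)$.

*Contraction.* Put $a_c=1+1/(2t_c)\le3/2$ and

$$V=Z+\sum_c\big[f_c(x^c)+a_cf_c(\phi^c)\big].$$

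Step IV gives $\mathbb Ef_c(\phi^{c+})=(1-\rho_c)f_c(\phi^c)+\rho_cf_c(x^c)$, and $a_c\rho_c=\rho_c+\theta/2$. In the resulting bound on $\mathbb EV^+$, the coefficient of $f_c(x^c)$ is $1-\theta/2$, and that of $f_c(\phi^c)$ is $a_c-\theta/2$. Hence $\mathbb EV^+\le(1-\theta/3)V$.

We always have $V\ge\frac\mu2\|z-w^*\|^2$. Initially $V\le3P(0)$, because $\psi_j(0)\ge\frac\mu2\|w_j^*\|^2$. After $\lceil(3/\theta)\ln(18/\varepsilon)\rceil$ iterations, Markov's inequality shows that $z$ is $\varepsilon$-accurate with probability at least $5/6$.

Initialization costs at most $m$ queries. Per iteration, an entry costs $\theta t_j$ expected queries if $j$ owns it, and at most $3\theta t_c$ if $c$ owns it. Stopping at six times the expected total leaves success probability at least $2/3$. So

$$Q(G,\varepsilon)=O\Big(\ln\frac1\varepsilon\sum_et_{\mathrm{owner}(e)}\Big).$$

*Owners.* Let each block with $D_j\ell\le\min(k\ell,L)$ own all its entries, and let $E'$ be the set of remaining entries. If $L\le k\ell$, give $E'$ to the components. Then $t_c\le1+\sqrt{L/\mu}$.

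Otherwise, give each entry of $E'$ to its endpoint of smaller degree $D'$ in $E'$. Note that $D'_j=D_j$ for blocks meeting $E'$, and $o_c\le D'_c$. Repeatedly removing a vertex of degree at most $k$ orients $E'$ with all out-degrees at most $k$. Charging each entry to its tail gives the Chiba–Nishizeki bound

$$\sum_{(c,j)\in E'}\min(D'_c,D'_j)\le k\sum_vD'_v=2k|E'|.$$

By Cauchy–Schwarz, the entries of $E'$ contribute $O(|E'|(1+\sqrt{k\ell/\mu}))$. In both cases $\sum_et_{\mathrm{owner}(e)}=O(m+\Lambda^+)$. □

### A.7 Proof of Corollary 4.1

PROOF. Since $\ell\ge\mu$, we have $m\le\Lambda^+$. So Theorem 3.6 gives $Q=O(\Lambda^+\ln(1/\varepsilon))=O(m\nu)$.

(a) Add a block $j$, with all its entries, to the $\lceil\alpha k\rceil$-core. The result has minimum degree at least $\min(D_j,\alpha k)$. Hence $\Lambda^-\ge\sqrt\alpha\,\Lambda^+$, and Theorem 3.5 applies.

(b) Apply the second bound of Theorem 3.5 with $H=G$.

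(c) Every subgraph has degeneracy at most $k$, which gives the upper bound. For the lower bound, apply Theorem 3.5 to the $k$-core.

(d) Repeatedly deleting vertices of degree less than $m/(2(n+d))$ removes at most $m/2$ entries. The others have $k_e\ge m/(2(n+d))$. Now apply Theorem 3.5. □

## 7. REFERENCES

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

[2] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In *ICML*, 2016.

[3] Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. In *NIPS*, 2016.

[4] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 14(1), 1985.

[5] D. Csiba and P. Richtárik. Coordinate descent face-off: Primal or dual? arXiv:1605.08982, 2016.

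[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[7] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization*, 25(4), 2015.

[8] L. Florescu, Y. Peres, and M. Z. Rácz. Optimal control for diffusions on graphs. *SIAM Journal on Discrete Mathematics*, 2018.

[9] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.

[10] F. Hanzely and P. Richtárik. One method to rule them all: Variance reduction for data, parameters and many new methods. arXiv:1905.11266, 2019.

[11] D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*, 2020.

[12] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171, 2018.

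[13] M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

[15] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 116(9), 2009.

[16] S. B. Seidman. Network structure and minimum degree. *Social Networks*, 5(3), 1983.

[17] Z. Shen, H. Qian, T. Mu, and C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. In *IJCAI*, 2017. arXiv:2304.11665.

[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[19] A. Zhang, A. Goyal, R. Baeza-Yates, Y. Chang, J. Han, C. A. Gunter, and H. Deng. Towards mobile query auto-completion: An efficient mobile application-aware approach. In *WWW*, 2016.

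[20] T. Zhao, M. Yu, Y. Wang, R. Arora, and H. Liu. Accelerated mini-batch randomized block coordinate descent method. In *NIPS*, 2014.

[21] K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, and Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. In *AISTATS*, 2019.

[22] Two-sparse finite-sum optimization. arXiv:2612.06765, 2026.
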